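# Trained Networks Are Determined by Their Weight Magnitudes: A Sharp Threshold for Monomial Neural Functional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Monomial-NFNs are neural functional networks that respect the permutation and sign-flipping symmetries of sine and tanh networks. Of each middle weight matrix, they retain only the unordered list of absolute values. We ask whether this loss of information matters on trained networks, and we find a sharp threshold. Consider stationary points of the squared loss with weight decay, for a deep scalar-output network, $m$ generic inputs, and labels outside a null set. If the parameters of such a network take more than $m$ distinct nonzero absolute values, then the unordered list of their absolute values determines it among these stationary points, up to neuron symmetries and the sign of the output. Monomial-NFNs are therefore universal on these networks, and can even recover the training labels. If there are at most $m$ distinct values, there is an inequivalent trained network that no Monomial-NFN can tell apart from it. The positive result extends to pixel grids. The proof uses the Ax–Schanuel theorem to reduce a question about $m$ training samples to a question about one.

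## 1 Introduction

Neural functional networks (NFNs) take the parameters of another network as input. They are used to predict generalization [14] and to classify and edit implicit neural representations (INRs) [7, 17]. Most designs are equivariant to permutations of hidden neurons. Tran et al. [11] enlarged the group to monomial matrices, which adds sign flips for sine and tanh networks, and classified the equivariant linear layers. Their Monomial-NFNs are built from these layers.

The larger group has a price. As noted in [11] and stressed in [5, 15], each middle weight is processed in isolation. An invariant Monomial-NFN therefore cannot notice when the entries of a middle weight matrix are shuffled or their signs are changed at will, although this generally changes the function that the network computes.

However, an NFN is not run on arbitrary points of weight space. Its inputs have been trained, and a shuffled trained network need not be a trained network. This suggests a question that does not appear to have been studied:

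> Can a Monomial-NFN tell trained networks apart? In other words, can a trained network be reassembled after the positions and signs of its weights have been erased?

**Contribution.** We answer this question for fully connected sine and tanh networks with scalar output, arbitrary widths and at least two hidden layers. Training means reaching any stationary point of the squared loss with weight decay. The $m$ inputs are shared and the labels vary, as in a dataset of INRs.

1. For generic inputs, a trained network with more than $m$ distinct nonzero weight magnitudes is determined by the multiset of all its magnitudes. It is not even necessary to know which layer a number came from (Theorem 5.1).
2. Monomial-NFNs separate such networks and are universal on them. The threshold is exact: separation fails for *every* trained network with at most $m$ distinct nonzero magnitudes (Theorem 5.2 and Corollary 5.3). On pixel grids, separation holds if the first layer is left out of the count.
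3. Under an arithmetic condition on $m$, global minimizers for interpolable labels lie above the threshold once the weight decay is small (Proposition 5.4).

We make no assumption on the initialization, the optimizer or the Hessian. Dead and duplicated neurons are allowed.

**Organization.** Section 2 reviews earlier work. Section 3 identifies what a Monomial-NFN sees, and Section 4 describes trained networks. The main results are in Section 5. All proofs are in the Appendix.

## 2 Related Work

**Expressivity of Neural Functional Networks.** Dayan, Eitan and Maron [2] prove that permutation-equivariant NFNs are universal on weights in general position. They explicitly exclude the model of [11], and the analogous statement is false for it (Remark 3.2). The architectures of [5, 15] let different weights interact. We keep the architecture of [11] and use the structure of its inputs instead. Unterthiner et al. [14] observed empirically that simple weight statistics predict accuracy well.

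**Recovery from Unlabeled Entries.** Unlabeled sensing [13] recovers a vector in a known subspace from its shuffled entries. The result closest to ours is that of Tsakiris and Peng [12, Theorem 2 and Corollary 1]: a generic point of a generic $m$-dimensional subspace is determined by $m+1$ unlabeled coordinates. Low-rank matrices are treated in [16]. Our threshold has the same form, and like [12] we use a rank-$(m+1)$ certificate. Their theorems do not apply here, because the set of trained networks is a fixed set defined by transcendental equations, with no evident irreducibility.

**Information in Trained Weights.** Identifiability results recover weights from the function they compute [3]; see [10] for finitely many evaluations. Data reconstruction uses stationarity to recover training data from fully known weights [4]. For two-layer networks with weight decay, the number of distinct neurons limits such reconstruction [18]. In our problem the function, the positions of the weights and their signs are all unknown. Our transcendence tools are due to Ax [1], in the language of Kirby [6].

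## 3 Weight Spaces and What Monomial-NFNs See

### 3.1 Weight Spaces and Their Symmetries

Fix $\sigma\in\{\sin,\tanh\}$, a depth $L\ge3$ and widths $n_0,\dots,n_L$ with $n_L=1$. Write $\bar v=(v,1)$, and index the appended coordinate by $*$. A point $U$ of the weight space $\mathcal U$ consists of matrices $A^{(i)}=[\,W^{(i)}\mid b^{(i)}\,]$ for $1\le i\le L$. It computes

$$h^{(0)}=x,\qquad z^{(i)}=A^{(i)}\bar h^{(i-1)},\quad h^{(i)}=\sigma(z^{(i)})\quad(1\le i<L),\qquad f(x;U)=A^{(L)}\bar h^{(L-1)}.$$

The group $G=\mathcal G^{\pm1}_{n_{L-1}}\times\dots\times\mathcal G^{\pm1}_{n_1}$ of signed permutations of the hidden neurons preserves $f$. We write $U^-$ for $U$ with $A^{(L)}$ negated.

The *magnitudes* of $U$ are the absolute values of all its weights and biases, taken as one multiset. Let $N_i(U)$ be the number of distinct nonzero magnitudes in layers $i,\dots,L$, and put $N(U)=N_1(U)$.

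### 3.2 The Summary Seen by a Monomial-NFN

Split $U$ into $b^{(L)}$ and *blocks* of the following types:

- the rows of $A^{(1)}$;
- for each $2\le i\le L-1$, the single entries of $W^{(i)}$;
- for each $2\le i\le L-2$, the single entries of $b^{(i)}$;
- the pairs $(b^{(L-1)}_j,W^{(L)}_{1j})$.

An equivariant layer of [11, Appendix A.2] applies one linear map to all blocks of a given type, and an affine map to $b^{(L)}$. An invariant *Monomial-NFN* alternates such layers with $\sigma$. It then applies even functions, averages over the blocks of each type, and ends with an MLP [11, Appendix B.2]. We allow any number of channels.

The *summary* $\Sigma(U)$ consists of $b^{(L)}$ and, for each type, the multiset of its blocks, each taken up to sign.

**Proposition 3.1.** *All Monomial-NFNs agree on $U$ and $U'$ if and only if $\Sigma(U)=\Sigma(U')$. On a compact set, they uniformly approximate every continuous map that is constant on the fibers of $\Sigma$.*

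The proof is in Appendix C.1.

**Remark 3.2.** For almost every $U$, shuffling and negating entries of $W^{(2)}$ alone produces $2^{n_1n_2}(n_1n_2)!$ different $G$-orbits with the same summary. Removing a null set of weights therefore cannot make Monomial-NFNs universal.

## 4 Trained Networks

### 4.1 Stationary Points and Typical Labels

Fix $\lambda>0$ and distinct inputs $x_1,\dots,x_m\in\mathbb R^{n_0}$. We always assume that they lie on no common affine hyperplane with rational coefficients, and that the graph joining $s$ to $t$ when $\bar x_s\cdot\bar x_t\neq0$ is connected. Every regular grid with spacing less than $2$ and at least two points per side qualifies.

The inputs are *generic* if their coordinates are algebraically independent over $\mathbb Q$. Almost all inputs are generic, and generic inputs satisfy the assumptions above. To treat both cases together, we set

$$p=1\ \text{ for generic inputs},\qquad p=2\ \text{ otherwise}.$$

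For labels $y\in\mathbb R^m$, the loss is

$$\mathcal L_y(U)=\tfrac12\sum_s\big(f(x_s;U)-y_s\big)^2+\tfrac\lambda2\|U\|^2 .$$

A subscript $s$ denotes evaluation at $x_s$. The gradient $\phi_s=\phi_s(U)=\nabla_Uf(x_s;U)$ is given by backpropagation:

$$\phi^{(i)}_s=\eta^{(i)}_s\,(\bar h^{(i-1)}_s)^{\top},\qquad \eta^{(L)}_s=1,\qquad \eta^{(i)}_s=\sigma'(z^{(i)}_s)\odot (W^{(i+1)})^{\top}\eta^{(i+1)}_s. \tag{1}$$

Thus $U$ is stationary exactly when

$$U=\sum_s\alpha_s\phi_s,\qquad \alpha_s=\big(y_s-f(x_s;U)\big)/\lambda. \tag{2}$$

We discard one null set of labels. An *exponential derivation* is a derivation $\partial$ of the field $\mathbb C$ with $\partial e^w=e^w\partial w$ for all $w$. Let $\mathcal D$ be the space of exponential derivations that vanish on $\lambda$ and on the input coordinates.

**Definition 4.1.** A vector $y\in\mathbb R^n$ is *typical* if $\{\partial y:\partial\in\mathcal D\}=\mathbb C^n$. A network $U$ is *trained* if it is a stationary point of $\mathcal L_y$ for some typical $y$, and $f(\cdot\,;U)$ is not constant.

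**Proposition 4.2.** *Almost every vector is typical.*

The proof is in Appendix A.1. A reader may simply think of $y$ as drawn from a density.

### 4.2 Dead Neurons, Twins and Reduced Entries

A hidden neuron is *dead* if its row of $A^{(i)}$ is zero. Two other neurons of the same layer are *twins* if their rows agree up to sign. Let $J_i$ contain one neuron from each class of twins in layer $i$, and let $\mu_j$ be the size of the class of $j$. Let $J_0$ and $J_L$ consist of the input and output coordinates, and put $\bar J_i=J_i\cup\{*\}$. These additional indices have $\mu=1$.

The *reduced entries* of $U$ are the $A^{(i)}_{jk}$ with $j\in J_i$ and $k\in\bar J_{i-1}$.

**Proposition 4.3.** *Let $U$ be trained.*

*(i) Suppose that $z^{(i)}_{s,j}=\epsilon z^{(i)}_{s,j'}$ for one sample $s$, where $\epsilon\in\{0,\pm1\}$. Then row $j$ of $A^{(i)}$ is $\epsilon$ times row $j'$, and column $j$ of $W^{(i+1)}$ is $\epsilon$ times column $j'$.*

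*(ii) The reduced entries are linearly independent over $\mathbb Q$.*

The proof is in Appendix A.3. It follows that the magnitude of a reduced entry $A^{(i)}_{jk}$ occurs exactly $\mu_j\mu_k$ times, and that

$$N_p(U)=\sum_{i\ge p}|J_i|\,(|J_{i-1}|+1). \tag{3}$$

So $N(U)$ is the number of parameters left after deleting dead neurons and merging twins. If there are none, then $N(U)=\dim\mathcal U$.

## 5 Recovering Trained Networks from Their Magnitudes

### 5.1 The Recovery Theorem

**Theorem 5.1.** *Let $U$ and $U'$ be trained networks, possibly for different labels, with the same multiset of magnitudes. Assume that either*

*(i) the inputs are generic and $N(U)>m$; or*

*(ii) $N_2(U)>m$, and the first layers of $U$ and $U'$ have the same rows up to order and sign.*

*Then $U'=gU$ or $U'=gU^-$ for some $g\in G$.*

The proof, in Appendix B, has three steps. First, Eqs. (1) and (2) express the weights as polynomials in the residuals $\alpha_s$ and the values of $\sigma$ and $\sigma'$ at the preactivations. Ax's theorem lets us treat these quantities as free variables, so we may switch off all residuals but one. Second, when there is at least one more parameter than samples, this device shows that the preactivations of $U$ and $U'$ have the same rational span, modulo constants. Third, a parity argument matches their neurons layer by layer.

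### 5.2 The Threshold for Monomial-NFNs

**Theorem 5.2.** *Let $U$ be trained.*

*(i) If $N_p(U)>m$, then for every trained $U'\notin GU$, some Monomial-NFN takes different values at $U$ and $U'$.*

*(ii) If the inputs are generic and $N(U)\le m$, then there is a trained $U'\notin GU$ that differs from $U$ only in the signs of some entries of $W^{(2)}$. All Monomial-NFNs agree on $U$ and $U'$.*

For generic inputs, the two cases are exhaustive. Part (ii) also applies to the hybrid model in the INR classification experiments of [11], which takes absolute values before its permutation-equivariant layers.

Let $\mathcal T_+$ be the set of trained networks with $N_p(U)>m$.

**Corollary 5.3 (Universality on trained networks).**

*(i) On every compact subset of $\mathcal T_+$, Monomial-NFNs uniformly approximate every continuous map that is constant on $G$-orbits.*

*(ii) Let $y$ be random with a density, and let $U$ be any random stationary point of $\mathcal L_y$ that lies in $\mathcal T_+$ almost surely. For every $G$-invariant Borel map $\Psi$ into a Euclidean space, there are Monomial-NFNs $I_n$ with $I_n(U)\to\Psi(U)$ in probability. There are also Monomial-NFNs with $I_n(U)\to y$ in probability.*

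For an INR, the last assertion says that the whole image can be read from the summary. Both results are proved in Appendix C.2.

### 5.3 Fitting the Labels Forces Enough Magnitudes

**Proposition 5.4.** *Assume that the inputs are generic and $2\le m\le\dim\mathcal U$.*

*(i) The set $\mathcal Y=\{(f(x_s;U))_s:U\in\mathcal U\}$ has nonempty interior.*

*(ii) Suppose that no choice of hidden widths $1\le r_i\le n_i$ gives an architecture with exactly $m$ parameters. Let $y$ have a density and lie in $\mathcal Y$ almost surely. Then, with probability tending to one as $\lambda\to0$, every global minimizer of $\mathcal L_y$ lies in $\mathcal T_+$.*

The proof is in Appendix C.3.

**Example 5.5.** Take widths $(2,32,32,1)$ and $m=784$ generic points, the size of an MNIST image. Hidden widths $r_1,r_2$ give $(r_1+2)(r_2+3)-5$ parameters, so $\dim\mathcal U=1185$. Since $789=3\cdot263$, the count is never $784$ for $r_1,r_2\le32$. Proposition 5.4 therefore applies.

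## 6 Conclusion

A Monomial-NFN discards the positions and signs of the middle weights. On trained sine and tanh networks with generic inputs, this information is redundant precisely when distinct magnitudes outnumber samples. An architecture can thus be far from universal on generic weights and universal on trained ones.

Our results concern exact stationary points and exact real numbers. They give no noise bound, no bound on the size of the NFN and no efficient reassembly algorithm. They do not literally cover benchmarks trained for finitely many steps or without weight decay. For grids we prove only the sufficient condition $N_2(U)>m$. Vector outputs, convolutions and ReLU networks are not treated.

---

# Supplement to "Trained Networks Are Determined by Their Weight Magnitudes"

## A Algebraic Independence in Trained Networks

Put $\rho=\sigma\sigma'$. Let $\kappa=\sqrt{-1}$ for $\sin$ and $\kappa=1$ for $\tanh$, so that $\sigma(w)$ and $\sigma'(w)$ are rational functions of $e^{\kappa w}$. Let $C\subset\mathbb C$ be the field of numbers killed by every $\partial\in\mathcal D$. It is algebraically closed, is closed under $\exp$, and contains $\lambda$ and the input coordinates.

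**Lemma A.1.** *Let $g$ be real-analytic on $\mathbb R$ and not a polynomial. If $w_1,\dots,w_n$ are nonzero reals with distinct absolute values, then the functions $u\mapsto g(uw_j)$ are linearly independent.*

*Proof.* Taylor coefficients turn a relation into $\sum_jc_jw_j^k=0$ for infinitely many $k$. The term with the largest $|w_j|$ and $c_j\ne0$ would dominate. ∎

### A.1 Derivations

*Proof of Proposition 4.2.* If $y$ is not typical, then some $y_s$ is killed by every $\partial\in\mathcal D$ that kills the other coordinates. By [6, Theorem 1.1], this holds exactly when $y_s$ is a coordinate of a nonsingular solution of a square system of exponential polynomials over $\lambda$, the inputs and those other coordinates. There are countably many such systems, and nonsingular solutions are isolated. For each $s$, the set of such $y$ is therefore a countable union of compact sets, and it meets each line in direction $s$ in a countable set. It is null by Fubini's theorem. ∎

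The next lemma is the dual of the main step in Ax's theorem [1]; compare [6, Fact 6.4]. We include Ax's argument. It uses the following fact about Kähler differentials [9, Proposition 4]: if $c_1,\dots,c_n\in C$ are linearly independent over $\mathbb Q$ and $\sum_lc_l\,du_l/u_l+dv=0$ in $\Omega_{\mathbb C/C}$, then every $u_l$ is algebraic over $C$.

**Lemma A.2.** *Let $y\in\mathbb R^n$ be typical, let $v\in\mathbb C^n$, and let $\chi:\mathbb C\to\mathbb C$ be $\mathbb Q$-linear with $\chi(C)=0$. There is a derivation $D$ of $\mathbb C$, vanishing on $C$, such that*

$$Dy=v,\qquad D e^{\kappa w}=\kappa e^{\kappa w}\big(Dw+\chi(w)\big)\quad\text{for all }w.$$

*Consequently $D\sigma(w)=\sigma'(w)(Dw+\chi(w))$ for real $w$, and similarly for $\sigma'$.*

*Proof.* The map $\omega(w)=de^w/e^w-dw\in\Omega_{\mathbb C/C}$ is $\mathbb Q$-linear and vanishes on $C$. We claim that the $\omega(w_j)$ are linearly independent whenever the $w_j$ are $\mathbb Q$-linearly independent modulo $C$.

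Otherwise, take a shortest relation $\sum_ja_j\omega(w_j)=0$ with $a_1=1$. Each $\partial\in\mathcal D$ acts on $\Omega_{\mathbb C/C}$ by $a\,db\mapsto(\partial a)\,db+a\,d(\partial b)$, and this action kills every $\omega(w)$. Minimality gives $\partial a_j=0$, so $a_j\in C$.

Write $a_j=\sum_lc_lk_{lj}$ with integers $k_{lj}$ and $\mathbb Q$-linearly independent $c_l\in C$. The quoted fact gives $\exp(\sum_jk_{lj}w_j)\in C$, and hence $\sum_jk_{lj}w_j\in C$. So all $k_{lj}$ vanish, a contradiction.

By the claim, there is a linear functional $\ell$ on $\Omega_{\mathbb C/C}$ with $\ell(\omega(\kappa w))=\kappa\chi(w)$ for all $w$. Take $D=\ell\circ d+\partial$, with $\partial\in\mathcal D$ chosen so that $Dy=v$. ∎

### A.2 Substitutions

Fix a trained $U$ with typical labels $y$. Let $\Lambda\subset\mathbb R$ be the additive group generated by the hidden preactivations $z^{(i)}_{s,j}$. Let $\mathcal R\subset\mathbb R$ be the $\mathbb Q$-algebra generated by the input coordinates, the $\alpha_s$, and the numbers $\sigma(w),\sigma'(w)$ for $w\in\Lambda$.

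Eqs. (1) and (2) compute $A^{(L)},\eta^{(L-1)},A^{(L-1)},\eta^{(L-2)},\dots$ in this order from these generators. They express every entry of $A^{(i)}$, and every $z^{(i)}_{s,j}$, as an element of $\mathcal R$ that is homogeneous of degree $2^{L-i}$ in $\alpha$.

**Lemma A.3.**

*(i) The $\alpha_s$ and the numbers $e^{\kappa w}$, for $w$ in a basis of $\Lambda$, are algebraically independent over $C$.*

*(ii) If $D$ is as in Lemma A.2, with $Dy=0$ and $\chi(\Lambda)=0$, then $DU=0$.*

*Proof.* Put $K=C(e^{\kappa w}:w\in\Lambda)$ and $F=K(\alpha)$. The field $F$ contains $\Lambda$ and the entries of $U$ and $y$. Let $w_1,\dots,w_n\in\Lambda$ be a maximal family that is $\mathbb Q$-linearly independent modulo $C$.

The field $F$ is algebraic over $C(\alpha,e^{\kappa w_1},\dots,e^{\kappa w_n})$. Hence the space of derivations $F\to\mathbb C$ vanishing on $C$ has dimension $\operatorname{trdeg}(F/C)\le m+n$. By Lemma A.2, the linear map

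$$D\longmapsto\Big(Dy,\ \Big(\frac{De^{\kappa w_j}}{\kappa e^{\kappa w_j}}-Dw_j\Big)_{j\le n}\Big)$$

sends this space onto $\mathbb C^{m+n}$. It is therefore bijective. This proves (ii), and shows that $\alpha,e^{\kappa w_1},\dots,e^{\kappa w_n}$ are algebraically independent over $C$.

In particular, $\alpha$ is algebraically independent over $K$. Every element of $\Lambda$ is a polynomial in $\alpha$ over $K$ without constant term, so $\Lambda\cap C=0$. We may thus take $w_1,\dots,w_n$ to be a basis of $\Lambda$. ∎

By part (i), $\mathcal R$ is graded by the degree in $\alpha$. Moreover, every $a\in\mathbb R^m$ and every additive map $\tau:\Lambda\to\mathbb R$ define a ring homomorphism $\mathcal R\to\mathbb R$ that fixes the inputs and sends

$$\alpha\mapsto a,\qquad\sigma(w)\mapsto\sigma(\tau w),\qquad\sigma'(w)\mapsto\sigma'(\tau w).$$

We call it a *substitution*. If the inputs are generic, a substitution may also replace them by arbitrary points. By the grading, $\Lambda$ is the direct sum of the groups generated by the separate layers, so $\tau$ can be chosen layer by layer.

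Taking $\tau=u\cdot\mathrm{id}$ and applying Lemma A.1 to $\rho$ gives the following.

**(I)** *If $w_1,\dots,w_n\in\Lambda$ are nonzero and have distinct absolute values, then the $\rho(w_j)$ satisfy no nontrivial linear relation whose coefficients are rational polynomials in the inputs. In particular, $\rho$ is injective on $\Lambda$.*

Write $[\,\cdot\,]_t$ for the substitution with $\tau=\mathrm{id}$ that sets $\alpha_t=1$ and all other $\alpha_s=0$. From Eqs. (1) and (2),

$$[A^{(i)}]_t=[\eta^{(i)}_t]_t\,(\bar h^{(i-1)}_t)^{\top},\qquad [\eta^{(i)}_t]_t=\gamma^{(i)}_t\rho(z^{(i)}_t)\quad(i<L), \tag{4}$$

where $\gamma^{(i)}_t=\|[\eta^{(i+1)}_t]_t\|^2$. An element of $\mathcal R$ *involves only sample $t$* if it is a rational polynomial in $x_t$ and the values of $\sigma,\sigma'$ at the preactivations of $x_t$. The entries of $[U]_t$ have this property.

### A.3 Proof of Proposition 4.3

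*Proof of part (i).* We argue downward from $i=L-1$, and show at the same time that $\gamma^{(i)}_t\ne0$ for all $t$. To start, $\gamma^{(L-1)}_t=1$.

Apply $[\,\cdot\,]_t$ to $z^{(i)}_{s,j}=\epsilon z^{(i)}_{s,j'}$. By Eq. (4),

$$\gamma^{(i)}_t\,\big(\rho(z^{(i)}_{t,j})-\rho(\epsilon z^{(i)}_{t,j'})\big)\ \bar h^{(i-1)}_t\cdot\bar h^{(i-1)}_s=0.$$

By (I), the relation passes from $s$ to $t$ whenever the inner product is nonzero. For $i\ge2$ it is always nonzero, because $\tau=0$ sends it to $1$. For $i=1$ we use the connectedness assumption. So the relation holds for all samples.

Since $\sigma$ is odd, Eq. (2) gives the claim about the columns of $W^{(i+1)}$. Since $\sigma'$ is even, Eq. (1) then gives $\eta^{(i)}_{t,j}=\epsilon\eta^{(i)}_{t,j'}$, and Eq. (2) gives the claim about the rows of $A^{(i)}$.

Finally, $z^{(i)}_t=0$ would now force $A^{(i)}=0$ and make $f$ constant. Hence $\rho(z^{(i)}_t)\ne0$, and $\gamma^{(i-1)}_t\ne0$. ∎

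Thus every $J_i$ is nonempty, and for each $t$ the numbers $z^{(i)}_{t,j}$, $j\in J_i$, are nonzero with distinct absolute values. From now on we apply sign flips from $G$ so that twins have equal rows. Then

$$z^{(i)}_{s,j}=\sum_{k\in\bar J_{i-1}}\mu_kA^{(i)}_{jk}\bar h^{(i-1)}_{s,k}.$$

**Lemma A.4.**

*(i) Suppose that $\sum_{i<L}\sum_{j\in J_i}\sum_sc^{(i)}_{sj}z^{(i)}_{s,j}=0$ with rational coefficients. Then $c^{(i)}_{sj}=0$ for $i\ge2$, and $\sum_sc^{(1)}_{sj}\bar x_s=0$ for every $j\in J_1$.*

*(ii) Let $p\le i<L$, and let the $\beta_{sk}$ be rational polynomials in $\sigma(z^{(i)}_t)$ and $\sigma'(z^{(i)}_t)$. If*

$$\sum_{k\in\bar J_{i-1}}\mu_k\,\bar h^{(i-1)}_{t,k}\sum_s\beta_{sk}\,\bar h^{(i-1)}_{s,k}=0, \tag{5}$$

*then $\beta_{sk}=0$ for all $s$ and all $k\ne*$, and $\sum_s\beta_{s*}=0$.*

*Proof.* By the grading, (i) can be proved one layer at a time.

For layer $1$, put $q_j=\sum_sc^{(1)}_{sj}\bar x_s$. Applying $[\,\cdot\,]_t$ gives $\sum_j(q_j\cdot\bar x_t)\rho(z^{(1)}_{t,j})=0$. By (I), $q_j$ is orthogonal to every $\bar x_t$. It lies in their span, so $q_j=0$.

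Now let $i\ge2$, and assume (i) for layer $i-1$. Then $\tau$ may multiply each class of that layer by its own real factor, while fixing layer $i$. Taking all factors zero in Eq. (5) gives $\sum_s\beta_{s*}=0$. Taking the factor $u$ for class $k$ and zero for the others gives

$$\sigma(uz^{(i-1)}_{t,k})\sum_s\beta_{sk}\,\sigma(uz^{(i-1)}_{s,k})=0\qquad\text{for all }u.$$

By (i) for layer $i-1$, the numbers $z^{(i-1)}_{s,k}$, $1\le s\le m$, are nonzero and have distinct absolute values. Lemma A.1 gives $\beta_{sk}=0$. This is (ii) for layer $i$.

Applying $[\,\cdot\,]_t$ to a relation in layer $i$ gives Eq. (5) with $\beta_{sk}=\sum_jc^{(i)}_{sj}\rho(z^{(i)}_{t,j})$. These sums vanish by (ii), so $c^{(i)}_{sj}=0$ by (I).

It remains to prove (ii) for $i=p=1$. There the inputs can be substituted freely, and we compare coefficients of monomials. ∎

Generic $\bar x_s$ are linearly independent over $\mathbb Q$. So part (i) permits two kinds of substitution:

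- **(S1)** multiply the preactivations of each class by its own real factor;
- **(S2)** fix the layers below $p$, and assign arbitrary real values to the $z^{(i)}_{s,j}$ with $i\ge p$ and $j\in J_i$.

*Proof of Proposition 4.3(ii).* By the grading, it suffices to consider a rational relation $\sum_{j,k}q_{jk}A^{(i)}_{jk}=0$ within one layer. Eq. (4) gives

$$\sum_j\rho(z^{(i)}_{t,j})\sum_kq_{jk}\bar h^{(i-1)}_{t,k}=0,$$

where the factor $\rho$ is omitted if $i=L$. For $i\ge2$, (S1) lets all these preactivations vary independently, so $q=0$. For $i=1$, (I) gives $q_j\cdot\bar x_t=0$ for all $t$. The inputs lie on no rational hyperplane, so $q=0$. ∎

The same argument shows that, for each $t$ and each $i\ge2$, the reduced entries of $[A^{(i)}]_t$ are linearly independent over $\mathbb Q$. In particular, they are nonzero and have distinct magnitudes.

## B Proof of Theorem 5.1

Let $\mathcal E$ be the set of positions of the reduced entries of $U$ in layers $p,\dots,L$. Then $|\mathcal E|=N_p(U)$.

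### B.1 Reduction to One Sample

We use Rado's theorem [8] in the following form. If any $k$ members of a finite family of subspaces span a space of dimension at least $k$, for every $k$, then one can choose linearly independent vectors, one from each member.

**Lemma B.1.** *Let $V$ be a trained network with the same hidden layers as $U$ and the same last-layer magnitudes. Let $t$ be a sample and $S$ a set of other samples. Let $v_1,\dots,v_d\in\mathcal R^{\mathcal E}$, where $d\le2$ and $d+|S|\le|\mathcal E|$.*

*If $[v_1]_t,\dots,[v_d]_t$ are linearly independent and involve only sample $t$, then $v_1,\dots,v_d$ and the vectors $\phi_s(V)|_{\mathcal E}$, $s\in S$, are linearly independent.*

*Proof.* Minors lie in $\mathcal R$, so it is enough to obtain independence after one substitution. Apply $[\,\cdot\,]_t$, and then a substitution (S2) that changes only the samples in $S$. Each $v_a$ becomes $[v_a]_t$. Each $\phi_s(V)|_{\mathcal E}$ becomes the vector $\Phi_s(\zeta)$ given by Eq. (1) with weights $[V]_t$ and free preactivations $\zeta=(\zeta^{(i)}_j)_{p\le i<L,\,j\in J_i}$. We may choose $\zeta$ separately for each $s$.

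*The span of $\Phi_s$.* As functions of $\zeta$,

$$\eta^{(i)}_j=\sigma'(\zeta^{(i)}_j)\,g^{(i)}_j,\qquad g^{(i)}_j=\sum_{l\in J_{i+1}}\mu_l\,[V^{(i+1)}_{lj}]_t\,\eta^{(i+1)}_l,$$

and the coefficients in the sum are nonzero.

Let $\mathcal F_i$ consist of the functions $\eta^{(i)}_j$, $j\in J_i$, and the coordinates of $\Phi_s$ in layers above $i$. Then $\mathcal F_L=\{1\}$, and for $p\le i<L$,

$$\mathcal F_i=\{\sigma'(\zeta^{(i)}_j)\,g^{(i)}_j\}_j\ \cup\ \{\sigma(\zeta^{(i)}_j)\,\eta^{(i+1)}_l\}_{j,l}\ \cup\ \mathcal F_{i+1}.$$

Suppose that $\mathcal F_{i+1}$ is linearly independent. Then $g^{(i)}_j\not\equiv0$. The functions $1$, $\sigma(\zeta^{(i)}_j)$ and $\sigma'(\zeta^{(i)}_j)$ are linearly independent, and $\mathcal F_{i+1}$ does not depend on $\zeta^{(i)}$. So $\mathcal F_i$ is linearly independent.

By induction, $\mathcal F_p$ is linearly independent. Hence the values of $\Phi_s$ span

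$$Y_s=\big(\mathbb R^{J_p}\otimes\bar h^{(p-1)}_s\big)\oplus Z.$$

Here $\bar h^{(p-1)}_s$ is restricted to $\bar J_{p-1}$, and $Z$ is the coordinate space of the layers above $p$. Since $p<L$, we have $\dim Z\ge2$.

*General position.* For any set $T$ of at most $|\bar J_{p-1}|$ samples, the vectors $\bar h^{(p-1)}_s$, $s\in T$, are linearly independent. For $p=1$ this follows from genericity. For $p=2$, Lemma A.1 shows that for each $k\in J_1$ the columns $(\sigma(uz^{(1)}_{s,k}))_{s\in T}$ span $\mathbb R^T$ as $u$ varies. Starting from the all-ones column, we can choose the factors in (S1) one at a time until the rank is $|T|$. So the rank was $|T|$ before the substitution.

*Conclusion.* For every nonempty $T\subset S$,

$$\dim\sum_{s\in T}Y_s=|J_p|\min\big(|T|,|\bar J_{p-1}|\big)+\dim Z\ \ge\ \min\big(|T|+2,|\mathcal E|\big)\ \ge\ |T|+d.$$

Rado's theorem applies to the $Y_s$ together with the lines through the $[v_a]_t$. It gives vectors $u_s\in Y_s$ that are linearly independent together with the $[v_a]_t$. By multilinearity of the exterior product, each $u_s$ can be replaced by a value of $\Phi_s$. ∎

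Taking $V=U$, $d=1$ and $v_1=\phi_t|_{\mathcal E}$, whose $b^{(L)}$-coordinate is $1$, we obtain:

**(R)** *Any $\min(m,N_p(U))$ of the gradients $\phi_s(U)$ are linearly independent.*

### B.2 The Magnitudes Determine the Span of the Preactivations

**Lemma B.2.** *Let $U$ and $U'$ be trained networks with the same magnitudes, and let $\Lambda'$ be the group generated by the hidden preactivations of $U'$. If $N_p(U)>m$, then $\Lambda\subset\mathbb Q\Lambda'+C$.*

*Proof.* Otherwise there is a $\mathbb Q$-linear map $\chi:\mathbb C\to\mathbb Q$ that vanishes on $\mathbb Q\Lambda'+C$ but not on $\Lambda$. Let $y'$ be typical labels for $U'$, and take $D$ from Lemma A.2 with $Dy'=0$. Lemma A.3(ii), applied to $U'$, gives $DU'=0$. The entries of $U$ are those of $U'$ up to order and sign, so $DU=0$.

We now work with $U$ alone. We have

$$Dz^{(1)}_s=0,\qquad Dh^{(i)}_s=\sigma'(z^{(i)}_s)\odot\big(Dz^{(i)}_s+\chi(z^{(i)}_s)\big),\qquad Dz^{(i+1)}_s=W^{(i+1)}Dh^{(i)}_s. \tag{6}$$

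Also, $\sigma''$ equals $-\sigma$ or $-2\sigma\sigma'$. So the entries of $D\phi_s$ are rational polynomials in the entries of $U$ and in quantities that involve only sample $s$.

Applying $D$ to Eq. (2) gives

$$\psi:=\sum_s\alpha_s\,D\phi_s=-\sum_s(D\alpha_s)\,\phi_s.$$

Thus $\psi,\phi_1,\dots,\phi_m$ are linearly dependent. Since $m+1\le|\mathcal E|$, Lemma B.1 shows that $[\psi]_t=[D\phi_t]_t$ and $[\phi_t]_t$ are linearly dependent on $\mathcal E$, for every $t$. Their $b^{(L)}$-coordinates are $0$ and $1$. Therefore

$$[D\phi_t]_t=0\quad\text{on }\mathcal E.$$

Choose $t$, $i$ and $k\in J_i$ with $\chi(z^{(i)}_{t,k})\ne0$ and $i$ minimal. By Eq. (6), $Dz^{(i)}_t=0$. For $j\in J_{i+1}$, Eq. (1) gives

$$D\phi^{(i+1)}_{t,jk}-h^{(i)}_{t,k}\,D\phi^{(i+1)}_{t,j*}=\eta^{(i+1)}_{t,j}\,\sigma'(z^{(i)}_{t,k})\,\chi(z^{(i)}_{t,k}).$$

Both positions on the left lie in $\mathcal E$, because $i+1\ge2\ge p$. So $[\,\cdot\,]_t$ sends the left side to zero. By Eq. (4) and (I), it sends the right side to a nonzero number. This is a contradiction. ∎

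### B.3 Matching the Layers

Under either hypothesis of Theorem 5.1, the layers $p,\dots,L$ of $U$ and $U'$ have the same multiset of magnitudes, and $N_p(U')=N_p(U)>m$. Lemma B.2 applies in both directions, so

$$\mathbb Q\Lambda+C=\mathbb Q\Lambda'+C.$$

Acting on $U'$ by $G$, we may assume that the layers below $p$ agree. All substitutions below refer to the ring $\mathcal R$ of $U$.

**Hidden layers.** Let $p\le i<L$, and suppose that $A'^{(l)}=A^{(l)}$ for all $l<i$. The two networks then have the same activations, dead neurons and twins in layer $i-1$.

Let $a$ be a nonzero row of $A'^{(i)}$. By Proposition 4.3 for $U'$, it vanishes at the dead neurons and is constant on the classes of layer $i-1$. Each $a_k$ with $k\in\bar J_{i-1}$ is nonzero, so up to sign it is a reduced entry of $U$ from one of the layers $p,\dots,L$.

Fix a sample $t$. The preactivation $a\cdot\bar h^{(i-1)}_t$ is nonzero and lies in $\mathbb Q\Lambda+C$. Comparing degrees in $\alpha$ removes the constant and the layers below $p$. We obtain

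$$\sum_{k\in\bar J_{i-1}}\mu_ka_k\bar h^{(i-1)}_{t,k}=\sum_{p\le l<L}\ \sum_{j\in J_l}\ \sum_sc^{(l)}_{sj}z^{(l)}_{s,j}$$

with rational coefficients. Choose $l$ and $j$ such that the numbers $c_s=c^{(l)}_{sj}$ are not all zero. Take the part of degree $2^{L-l}$, apply $[\,\cdot\,]_t$, and divide by $\gamma^{(l)}_t$:

$$\sum\pm\mu_k\,\rho(z^{(l)}_{t,j'})\,\bar h^{(l-1)}_{t,k'}\,\bar h^{(i-1)}_{t,k}
=\sum_{j'\in J_l}\rho(z^{(l)}_{t,j'})\sum_{k\in\bar J_{l-1}}\mu_k\bar h^{(l-1)}_{t,k}\sum_sc^{(l)}_{sj'}\bar h^{(l-1)}_{s,k}. \tag{7}$$

The left sum runs over the triples $(k,j',k')$ of reduced indices with $a_k=\pm A^{(l)}_{j'k'}$.

By (S1), we may negate any class. When $p=1$, we may also negate any input coordinate on all samples; when $p=2$, no input occurs in Eq. (7). Every term of Eq. (7) is even or odd under each of these sign changes. Averaging with the appropriate signs keeps exactly the terms that are odd in class $j$ and even in everything else.

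On the right, these are the terms with $j'=j$. On the left, a factor with $k'\ne*$ can only be cancelled by the last factor, which requires $l=i$ and $k=k'$. If $k'=*$, then $k=*$ as well, since otherwise the term would have exactly two odd factors. In both cases $j'=j$.

Dividing by $\rho(z^{(l)}_{t,j})$, we are left with

$$\sum_{k\in\bar J_{l-1}}\mu_k\bar h^{(l-1)}_{t,k}\Big(\sum_sc_s\bar h^{(l-1)}_{s,k}-\epsilon_k\bar h^{(l-1)}_{t,k}\Big)=0.$$

Here $\epsilon_k=\pm1$ if ($l=i$ or $k=*$) and $a_k=\pm A^{(l)}_{jk}$, with the same sign, and $\epsilon_k=0$ otherwise.

Lemma A.4(ii) gives $c_s=0$ for $s\ne t$, and $\epsilon_k=c_t$ for every $k\in\bar J_{l-1}$. Hence $c_t\ne0$. Since $J_{l-1}$ is nonempty, this forces $l=i$, and $a$ is row $j$ of $A^{(i)}$ up to sign.

By symmetry, $A^{(i)}$ and $A'^{(i)}$ have the same set of nonzero rows up to sign. In either network, the number of rows equal to $\pm a$ is the number of occurrences of $|a_*|$ among all the magnitudes, by Proposition 4.3. So the multiplicities agree. A signed permutation of layer $i$ therefore makes $A'^{(i)}=A^{(i)}$ without changing the earlier layers.

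**The last layer.** By induction, all hidden layers now agree. The reduced entries of $A'^{(L)}$ are thus a signed permutation of those of $A^{(L)}$.

Since $U'$ is stationary, the vectors $U',\phi_1(U'),\dots,\phi_m(U')$ are linearly dependent. Lemma B.1 with $V=U'$ shows that $[U']_t$ is a multiple of $[\phi_t(U')]_t$ on $\mathcal E$. In the last layer this reads

$$[A'^{(L)}]_t=\nu\,(\bar h^{(L-1)}_t)^{\top}=\nu\,[A^{(L)}]_t$$

for some real $\nu$. Comparing norms gives $\nu=\pm1$. The reduced entries of $[A^{(L)}]_t$ are nonzero with distinct magnitudes, so the signed permutation is $\nu$ times the identity. Hence $U'=U$ or $U'=U^-$. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Proposition 3.1

Before averaging, a Monomial-NFN applies one even function to all blocks of each type. Its output therefore depends only on $\Sigma(U)$.

Conversely, one channel can compute the average of $\sigma(u\cdot v)^2$ over the blocks $v$ of any one type, for any vector $u$. For finitely many nonzero vectors $v$ that are distinct up to sign, the functions $u\mapsto\sigma(u\cdot v)^2$ are linearly independent. To see this, restrict them to a generic line and apply Lemma A.1. So these averages determine the multiset of blocks up to sign. The features $\sigma(ub^{(L)}+u')^2$ determine $b^{(L)}$.

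Finitely many features can be computed in parallel channels. By the Stone–Weierstrass theorem, polynomials in the features are dense among the continuous functions that are constant on the fibers of $\Sigma$. The final MLP approximates these polynomials. ∎

### C.2 Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2(i).* Suppose that $\Sigma(U')=\Sigma(U)$. Theorem 5.1 gives $U'\in GU\cup GU^-$. The bias $b^{(L)}$ is part of the summary, is fixed by $G$, and is nonzero by Proposition 4.3. This excludes $GU^-$. Now apply Proposition 3.1. ∎

*Proof of Theorem 5.2(ii).* Put $N=N(U)\le m$. Let $\mathcal V\cong\mathbb R^N$ be the space of parameters whose rows and columns vanish at the dead neurons of $U$ and agree within its classes of twins. We use the reduced entries as coordinates. By Eq. (1), $\phi_s(V)\in\mathcal V$ for all $V\in\mathcal V$. By (R), the determinant $\Delta(V)=\det(\phi_1(V),\dots,\phi_N(V))$ is nonzero at $U$.

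For $\xi=(V,\beta_{N+1},\dots,\beta_m)\in\mathbb R^m$ with $\Delta(V)\ne0$, solve $V=\sum_s\beta_s\phi_s(V)$ for $\beta_1,\dots,\beta_N$. Put

$$Y(\xi)=\big(f(x_s;V)+\lambda\beta_s\big)_s .$$

Then $V$ is stationary for the labels $Y(\xi)$. Every $\partial\in\mathcal D$ obeys the chain rule $\partial(Y(\xi))=Y'(\xi)\,\partial\xi$. So $Y(\xi)$ is typical if and only if $\xi$ is typical and $\det Y'(\xi)\ne0$. Both conditions therefore hold at $\xi_0=(U,\alpha_{N+1},\dots,\alpha_m)$.

Consider the functions on $\mathbb R^m$ built from the coordinates and real constants in $C$ by sums, products, $\sigma$ and $\sigma'$. They are analytic, and they are closed under partial differentiation. If one of them vanishes at a typical point, the chain rule shows that its partial derivatives vanish there too. By induction all its derivatives vanish there, so it is identically zero.

Let $U'\in\mathcal V$ be obtained from $U$ by negating one reduced entry of $W^{(2)}$. The point $\xi_1=(U',\alpha_{N+1},\dots,\alpha_m)$ is typical. Choose a rational $x$ with $f(x;U)\ne f(0;U)$. The three functions

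$$\Delta,\qquad \Delta^{2m}\det Y',\qquad f(x;V)-f(0;V)$$

are of the kind just considered and are nonzero at $\xi_0$. Hence they are nonzero at $\xi_1$. Thus $Y(\xi_1)$ is typical and $U'$ is trained.

Clearly $\Sigma(U')=\Sigma(U)$. If $U'=gU$, then $g$ preserves all biases. The biases of different classes are nonzero and have different magnitudes. So $g$ permutes each class without sign changes and sends dead neurons to dead neurons. This gives $gU=U\ne U'$, a contradiction. ∎

Since $Y$ is a local diffeomorphism at both $\xi_0$ and $\xi_1$, this ambiguity persists on an open set of labels. Discarding a further null set cannot remove it.

*Proof of Corollary 5.3.* Part (i) follows from Theorem 5.2(i) and Proposition 3.1.

For part (ii), let $\varepsilon>0$. Inner regularity of the law of $(y,U)$ and Lusin's theorem give a compact set $\mathcal K\subset\mathcal T_+$ that contains $U$ with probability at least $1-\varepsilon$, and on which $\Psi$ is continuous. Apply part (i) on $\mathcal K$.

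By (R), the matrix $M$ with columns $\phi_s(U)$ has rank $m$. Eq. (2) then gives

$$y=(f(x_s;U))_s+\lambda\,(M^{\top}M)^{-1}M^{\top}U .$$

This Borel function of $U$ is $G$-invariant, because $G$ acts orthogonally and $\phi_s(gU)=g\phi_s(U)$. ∎

### C.3 Proof of Proposition 5.4

*Part (i).* Let $V\in\mathcal U$ be a typical vector. We show by induction on $i$ that its preactivations $z$ in layers $1,\dots,i$ are $\mathbb Q$-linearly independent modulo $C$, and that the numbers $e^{\kappa z}$ are algebraically independent over $C(V)$.

Take a rational relation modulo $C$ among these preactivations. Apply a derivation $\partial\in\mathcal D$ that sends $W^{(i)}_{j1}$ to $1$ and all other entries of $V$ to $0$. This gives $\sum_sc^{(i)}_{sj}h^{(i-1)}_{s,1}=0$. So $c^{(i)}_{sj}=0$, by induction if $i\ge2$ and by genericity if $i=1$. The coefficients in the earlier layers then vanish by induction.

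Lemma A.2 now provides derivations with $DV=0$ and arbitrary values $\chi(z)$. By Eq. (6), we can prescribe all the numbers $Dz+\chi(z)$, layer by layer. Hence we can prescribe all $De^{\kappa z}$, which proves algebraic independence.

We may therefore substitute arbitrary preactivations in Eq. (1) while keeping $V$ fixed. All entries of $V$ are nonzero. The proof of Lemma B.1, with $d=0$, with weights $V$ and with each neuron in its own class, shows that $\phi_1(V),\dots,\phi_m(V)$ are linearly independent. So the map $U\mapsto(f(x_s;U))_s$ is a submersion at $V$.

*Part (ii).* The set $\mathcal S=\{U:N(U)<m\}$ is a finite union of linear subspaces of dimension less than $m$. Its image in $\mathbb R^m$ is null. Almost surely, $y$ is outside this image, is not a constant vector, and equals $(f(x_s;U_0))_s$ for some $U_0$.

Every global minimizer $U$ satisfies

$$\|U\|\le\|U_0\|,\qquad\sum_s\big(f(x_s;U)-y_s\big)^2\le\lambda\|U_0\|^2 .$$

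The image of $\{U\in\mathcal S:\|U\|\le\|U_0\|\}$ is compact and misses $y$. So for all sufficiently small $\lambda$, every global minimizer has $N(U)\ge m$ and computes a nonconstant function. For each $\lambda$, the labels are almost surely typical, so such a minimizer is trained. Eq. (3) and the assumption on $m$ then exclude $N(U)=m$. ∎
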